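# APPROXIMABILITY OF THE STABILITY AND DISSIPATIVITY MARGINS OF INTERVAL SYSTEMS UNDER CONSTANT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest level of constant real interval perturbations under which every instance of a linear system remains stable, with no requirement that the instances share a Lyapunov function. Let $n$ be the number of states and $\zeta$ the smallest damping ratio of the eigenvalues of the nominal Hurwitz matrix. We prove that this margin can be approximated in polynomial time within the factor $400n^2/\zeta$. Unless P = NP, it cannot be approximated within $n^{2-\epsilon}/\zeta$, for any fixed $\epsilon>0$ and rational $\zeta\in(0,1]$. When $\zeta$ is unrestricted, even a factor almost exponential in the input length is NP-hard to attain. We also approximate the dissipativity margin, for supplies concave in the output and strictly dissipative nominal systems. There the factor depends in addition on the input and output dimensions and on the degree of strictness.

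**Key words.** interval matrices, real stability radius, dissipative linear systems, damping ratio, Perron root, hardness of approximation

**AMS subject classifications.** 93D09, 15A42, 68Q17

## 1. Introduction and motivation

The coefficients of a linear model
$$\dot z=Az+Bu,\qquad y=Cz+Du \tag{1}$$
are usually known only up to tolerances. Suppose that each entry of $\Sigma=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ is an unknown constant within $\rho E_{ij}$ of its nominal value. The *margin* $\rho^*$ of a property, such as stability or passivity, is the supremum of the levels $\rho$ at which all the resulting systems have the property. Computing the stability margin is NP-hard [9, 10], which leads to the following question.

(?) *Within what factor can an efficient algorithm be guaranteed to locate $\rho^*$?*

Barb, Ben-Tal, and Nemirovski [1] distinguish two tasks:

(1.A) to verify that each instance has a stability or dissipativity certificate of its own;

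(1.B) to verify that one quadratic certificate serves all instances.

Using the matrix cube theorem [3], they approximate the largest level admissible in (1.B) within $\pi/2$ in the principal cases. The margin $\rho^*$ is defined by (1.A), for which they report knowing no good relaxation. The two levels can differ by an arbitrary factor already for three states and a real nominal spectrum (section 6.1).

We show that the answer to (?) is governed by the *damping ratio* of the nominal $n\times n$ Hurwitz matrix $A_0$,
$$\zeta=\min\{-\operatorname{Re}\lambda/|\lambda| : \lambda \text{ is an eigenvalue of } A_0\}\in(0,1].$$
*The stability margin can be approximated in polynomial time within $400n^2/\zeta$ (Theorem 4.4), and, unless P = NP, not within $n^{2-\epsilon}/\zeta$ (Theorem 5.3).* The guarantee is independent of the tolerances, the spread of time scales, and the conditioning of the eigenvectors. No damping is required of the perturbed instances. Theorem 4.5 gives a corresponding guarantee for dissipativity when the supply is concave in the output and the nominal system is strictly dissipative.

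The closest earlier result concerns nonsingularity. Rump [13], sharpening a conjecture of Demmel, proved that the reciprocal of the Perron root of $|A_0^{-1}|E$ is within $(3+2\sqrt2)n$ of the componentwise distance to singularity; see also [6]. The frequency-dependent form of this bound is the sufficient stability test of Qiu and Davison [11], and our algorithm is a variant of that test. What is new is the guarantee. We follow Rump in estimating a Perron root through products along cycles. His estimate for real perturbations needs a real matrix, and so covers only zero frequency. At other frequencies a real perturbation acts on a complex resolvent, and real and complex stability radii can be arbitrarily far apart [8].

On the negative side, Fu [4] showed that the real structured singular value, in the general form where a parameter may occur repeatedly, is NP-hard to approximate within any factor. Related results for general affine structures appear in [17]. In an interval matrix each parameter occupies one entry only, and this restriction is what makes a positive result possible.

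Section 2 collects the facts on dissipativity that we use, and section 3 poses the problems. Section 4 builds the relaxations and bounds their tightness. Section 5 proves the hardness results, and section 6 gives two examples.

For a complex matrix $X$, the matrices $|X|$ and $\langle X\rangle=|\operatorname{Re}X|+|\operatorname{Im}X|$ are defined entrywise, as is the relation $\le$. We write $\|X\|$ for the spectral norm, $\operatorname{spr}X$ for the spectral radius, and $e_j$ for the coordinate vectors.

## 2. Dissipative systems

Let system (1) have $n$ states, $m$ inputs, $p$ outputs, and transfer function $H_\Sigma(s)$. We consider quadratic supplies that are concave in the output,
$$\mathfrak S(y,u)=-\|Sy\|^2+2y^TLu+u^TRu,\qquad R=R^T. \tag{2}$$
These include passivity ($2y^Tu$) and nonexpansiveness ($\|u\|^2-\|y\|^2$). We call $\Sigma$ *dissipative* if it has a quadratic storage function [16], that is, a matrix $Z\succeq0$ such that
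$$2z^TZ(Az+Bu)\le\mathfrak S(Cz+Du,u)\qquad\forall z,u. \tag{3}$$
Controllability is not assumed. Define
$$\Phi_\Sigma(s)=\begin{bmatrix}\frac12R+L^TH_\Sigma(s)&0\\ SH_\Sigma(s)&\frac12I\end{bmatrix}.$$
This is a square matrix of order $q$, where $q$ is $m$ plus the number of rows of $S$. The Schur complement of the lower right block of $\Phi_\Sigma+\Phi_\Sigma^*$ is the matrix of the Hermitian form $u\mapsto\mathfrak S(H_\Sigma u,u)$. For a Hurwitz matrix $A$ we have two standard facts.

**D.1.** If $\Sigma$ is dissipative, then $\Phi_\Sigma(s)+\Phi_\Sigma(s)^*\succeq0$ for $\operatorname{Re}s\ge0$. To see this, substitute $z=(sI-A)^{-1}Bu$ in the Hermitian version of (3).

**D.2.** If $\Phi_\Sigma(i\omega)+\Phi_\Sigma(i\omega)^*\succeq cI$ for some $c>0$ and all real $\omega$, then $\Sigma$ is dissipative. Indeed, the strict Kalman–Yakubovich–Popov lemma [12] gives a symmetric $Z$ satisfying (3). Setting $u=0$ gives $A^TZ+ZA\preceq0$, and hence $Z\succeq0$.

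## 3. Stability and dissipativity under uncertainty

Throughout, the nominal matrix $A_0$ is Hurwitz with damping ratio $\zeta$, and perturbations $\Delta$ are real and constant. We put
$$\chi(s)=\det(sI-A_0),\qquad G(s)=(sI-A_0)^{-1}.$$

**Problem 1.** *Given $A_0$ and $E\ge0$, find the supremum $\rho_1^*$ of those $\rho$ for which $A_0+\Delta$ is Hurwitz whenever $|\Delta|\le\rho E$.*

In the second problem all four blocks of the nominal system $\Sigma_0$ may be perturbed. We assume that $\Sigma_0$ is strictly dissipative. More precisely, the data include $\gamma>0$ and $\eta\in(0,1]$ such that $\Phi_0=\Phi_{\Sigma_0}$ satisfies
$$\|\Phi_0(i\omega)\|\le\gamma,\qquad \Phi_0(i\omega)+\Phi_0(i\omega)^*\succeq2\eta\gamma I\qquad\forall\omega\in\mathbf R. \tag{4}$$

**Problem 2.** *Given $\Sigma_0$, $E\ge0$, the matrices $S,L,R$ of (2), and $\gamma,\eta$, find the supremum $\rho_2^*$ of those $\rho$ for which $\Sigma_0+\Delta$ has a Hurwitz state matrix and is dissipative whenever $|\Delta|\le\rho E$.*

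**Definition 3.1.** *A $\vartheta$-tight relaxation of either problem is a polynomial-time algorithm which, given rational data, returns a rational number $\rho$, or $\rho=\infty$, with $\rho\le\rho^*\le\vartheta\rho$.*

## 4. Processing the problems

We first bound the diagonal entries of a closed-loop transfer matrix inside the right half-plane. We then pass from diagonal entries to products along cycles, and finally carry the bounds to the imaginary axis.

### 4.1. Three estimates

For $\operatorname{Re}s>0$, write $K=K(s)=|s|/\operatorname{Re}s\ge1$.

**Lemma 4.1.** *Let $f(\delta,s)$ be a polynomial with real coefficients that is affine in each of $\delta_1,\dots,\delta_k$. Suppose that $f\ne0$ for $\delta\in[-1,1]^k$ and $\operatorname{Re}s>0$. Then in this domain:*

(i) *$|\partial f/\partial\delta_a|\le K|f|$ whenever $\delta_a=0$;*

(ii) *$2^{-k}\le|f(\delta,s)/f(0,s)|\le(3/2)^k$ whenever $\|\delta\|_\infty\le1/(2K)$.*

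*Proof.* Fix $\delta$ with $\delta_a=0$, and let $h(s)=(\partial f/\partial\delta_a)/f$. Since $1+th(s)\ne0$ for $t\in[-1,1]$, the function $h$ omits the rays $(-\infty,-1]$ and $[1,\infty)$. The sine maps the strip $|\operatorname{Re}w|<\pi/2$ conformally onto the complement of these rays. Thus $h=\sin w$, where $w(s)$ is holomorphic, takes values in the strip, and is real for $s>0$.

The Schwarz–Pick lemma, applied to the self-map $e^{iw}$ of the right half-plane, gives
$$|w'(s)|\le\frac{\cos(\operatorname{Re}w)}{\operatorname{Re}s}\le\frac1{\operatorname{Re}s}.$$
Integrating along the circular arc from $|s|$ to $s$, we obtain
$$|\operatorname{Im}w(s)|\le\int_0^{|\arg s|}\frac{dt}{\cos t}=\operatorname{arcosh}K.$$
Since $|\sin w|\le\cosh(\operatorname{Im}w)$, this proves (i). For (ii), change the coordinates from $0$ to $\delta_a$ one at a time. By (i), each change multiplies $|f|$ by a number in $[1/2,3/2]$. □

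A *cycle of length $k$* in a square matrix $M$ is a sequence of distinct indices $i_1,\dots,i_k$. Its *weight* is $M_{i_1i_2}\cdots M_{i_{k-1}i_k}M_{i_ki_1}$. Put
$$M[\delta]=M(I-\operatorname{Diag}(\delta)M)^{-1}.$$
Suppose that at most one index of $M$ has been declared *inactive*. Consider all real $\delta$ with $\|\delta\|_\infty\le1$ that vanish at the inactive index, if there is one. We call $M$ *admissible* if, for all these $\delta$, the matrix $M[\delta]$ exists and
$$|M[\delta]_{aa}|\le1\quad\text{for every } a \text{ with }\delta_a=0.$$

**Proposition 4.2** (cycle estimate). *In an admissible complex matrix, the weight of a cycle of length $k$ has modulus at most $c_k=24^{k-1}/k^2$.*

*Proof.* We use induction on $k$, for all admissible matrices at once. For $k=1$, take $\delta=0$.

Let $k\ge2$. Number the indices so that the cycle is $1,\dots,k$ and the index $k$ is active. We may assume that the weight $P$ of the cycle is nonzero. For $t\in[0,1]$,
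$$M[te_k]_{ab}=M_{ab}+\tau M_{ak}M_{kb},\qquad \tau=\frac t{1-tM_{kk}}.$$
Since $|M_{kk}|\le1$, the modulus $|\tau|$ takes every value in $[0,1/2]$. Delete row and column $k$ from $M[te_k]$. The result is admissible, because $(M[te_k])[\delta]=M[te_k+\delta]$. The induction hypothesis for its cycle $1,\dots,k-1$ gives
$$|P_0+\tau P|\prod_{j=1}^{k-2}|1+\tau x_j|\le c_{k-1},\qquad x_j=\frac{M_{jk}M_{k,j+1}}{M_{j,j+1}}. \tag{5}$$
Here $P_0$ is the weight of $1,\dots,k-1$ in $M$, so $|P_0|\le c_{k-1}$.

The number $Px_j$ is the product of the weights of two shorter cycles of $M$, namely $1,\dots,j,k$ and $j+1,\dots,k$. Therefore
$$|P|\sum_j|x_j|\le\Gamma:=\sum_{j=1}^{k-2}c_{j+1}c_{k-j}\le\frac{3\cdot24^{k-1}}{(k+1)^2}.$$
The last step uses $(ab)^{-2}\le2(a^{-2}+b^{-2})/(a+b)^2$ and $4\sum_{a\ge2}a^{-2}<3$.

Choose $|\tau|=\min\{1/2,|P|/(2\Gamma)\}$, which means $1/2$ when $k=2$. The product over $j$ in (5) is then at least $1-|\tau|\sum_j|x_j|\ge1/2$. It follows that $|\tau P|\le3c_{k-1}$. If $|\tau|=1/2$, then $|P|\le6c_{k-1}\le c_k$. Otherwise $k\ge3$ and
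$$|P|^2\le6c_{k-1}\Gamma\le\frac34\,\frac{k^4}{(k^2-1)^2}\,c_k^2\le c_k^2.\qquad\square$$

The third estimate adapts the Bernstein–Walsh argument [15]. It is the only one that involves $\zeta$.

**Lemma 4.3.** *Let $\varphi$ be a polynomial of degree at most $kn$ divided by $\chi^k$. If $|\varphi(s)|\le b$ whenever $\operatorname{Re}s>0$ and $K(s)\le3n/\zeta$, then $|\varphi(i\omega)|\le e^kb$ for all real $\omega$.*

*Proof.* By continuity we may take $\omega\ne0$. Introduce the variable $w=(s-|\omega|)/(s+|\omega|)$, so that $i\omega$ corresponds to $w_0=\pm i$. For each eigenvalue $\lambda_j$ of $A_0$,
$$s-\lambda_j=(|\omega|-\lambda_j)\frac{1-a_jw}{1-w},\qquad a_j=\frac{\lambda_j+|\omega|}{\lambda_j-|\omega|},\qquad|a_j|<1.$$
Thus $\varphi$ is a polynomial in $w$ of degree at most $kn$ divided by $\prod_j(1-a_jw)^k$. The definition of $\zeta$ gives $|i\omega-\lambda_j|\ge\zeta\max\{|\omega|,|\lambda_j|\}$, and hence
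$$|w_0-\bar a_j|=|1-a_jw_0|\ge\zeta/\sqrt2.$$

Define $r\in(0,1)$ by $r^{-1}-r=t:=\zeta/(\sqrt2n)$. On the circle $|w|=r$,
$$K\le\frac{1+r^2}{1-r^2}=\frac{\sqrt{t^2+4}}t\le\frac{3n}\zeta.$$
The functions $b_j(w)=r(1-a_jw)/(w-r^2\bar a_j)$ have modulus one on this circle. The product $\varphi\prod_jb_j^k$ is holomorphic for $|w|\ge r$, including at infinity, so its modulus at $w_0$ is at most $b$. Finally,
$$|b_j(w_0)|^{-1}\le\frac{r^2|w_0-\bar a_j|+1-r^2}{r|w_0-\bar a_j|}\le1+\frac{\sqrt2\,t}\zeta=1+\frac1n,$$
and $(1+1/n)^{nk}\le e^k$. □

### 4.2. Approximating Problem 1

Set
$$N(\omega)=E\langle G(i\omega)\rangle,\qquad\hat\rho_1=\Big(\sup_\omega\operatorname{spr}N(\omega)\Big)^{-1}.$$
We use $\langle G\rangle$ in place of $|G|$ so that $N$ is piecewise rational.

**Theorem 4.4.** *For every Hurwitz $A_0$ and every $E\ge0$,*
$$\hat\rho_1\le\rho_1^*\le\frac{392\,n^2}{\zeta}\,\hat\rho_1. \tag{6}$$
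*Problem 1 has a $400n^2/\zeta$-tight relaxation.*

*Proof.* Let $\rho<\hat\rho_1$ and $|\Delta|\le\rho E$. Then $\operatorname{spr}(\Delta G(i\omega))\le\rho\operatorname{spr}N(\omega)<1$, so $A_0+\Delta$ has no imaginary eigenvalue. The same holds along the segment from $0$ to $\Delta$, so $A_0+\Delta$ is Hurwitz. This argument also applies to complex $\Delta$.

For the second inequality, take any positive level below $\rho_1^*$ and rescale $E$ so that this level is $1$. We must show that $\operatorname{spr}N(\omega)\le392n^2/\zeta$.

Fix $\omega$ and a cycle $i_1,\dots,i_k$ of $N=N(\omega)$, with $i_{k+1}=i_1$. Let $v_a^T$ be row $i_a$ of $E$ with signs attached to its entries. Choose the signs to match either the real or the imaginary parts of column $i_{a+1}$ of $G(i\omega)$. One of the two choices gives
$$N_{i_ai_{a+1}}\le2\,|v_a^TG(i\omega)e_{i_{a+1}}|. \tag{7}$$
The rows $i_a$ are distinct, so $\Delta(\delta)=\sum_a\delta_ae_{i_a}v_a^T$ satisfies $|\Delta(\delta)|\le E$ for $\delta\in[-1,1]^k$. Put $M_{ab}(s)=v_a^TG(s)e_{i_b}$. The polynomial
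$$f(\delta,s)=\det(sI-A_0-\Delta(\delta))=\chi(s)\det(I-\operatorname{Diag}(\delta)M(s))$$
satisfies the hypotheses of Lemma 4.1, and $(\partial f/\partial\delta_a)/f=-M[\delta]_{aa}$. Hence $M(s)/K(s)$ is admissible for $\operatorname{Re}s>0$.

By Proposition 4.2, the weight of the cycle $1,\dots,k$ in $M(s)$ has modulus at most $(24K)^k$. By Lemma 4.3, its modulus at $i\omega$ is at most $(72en/\zeta)^k$. Since $144e<392$, inequality (7) shows that
$$\text{every cycle of length $k$ in $N$ has weight at most }(392n/\zeta)^k. \tag{8}$$
A closed walk splits into cycles, so $\operatorname{Tr}N^l\le(392n^2/\zeta)^l$ for all $l$. As $\operatorname{spr}N=\limsup_l(\operatorname{Tr}N^l)^{1/l}$, inequality (6) follows. The computation of $\hat\rho_1$ is treated in section 4.4. □

### 4.3. Approximating Problem 2

Let $U=\begin{bmatrix}L^T\\S\end{bmatrix}$ and $V=[I_m\ \ 0]$, of sizes $q\times p$ and $m\times q$. Define
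$$\mathcal G=\begin{bmatrix}G&0\\0&0_{m\times p}\end{bmatrix},\qquad\mathcal P=U\,[C_0G\ \ I_p],\qquad\mathcal T=\begin{bmatrix}GB_0\\I_m\end{bmatrix}V.$$
Eliminating the state from (1) gives
$$\Phi_{\Sigma_0+\Delta}=\Phi_0+\mathcal P(I-\Delta\mathcal G)^{-1}\Delta\mathcal T. \tag{9}$$
Now put $N=E\langle\mathcal G\rangle$. Let $\hat\rho_2$ be the supremum of those $\rho$ for which, at every point $i\omega$,
$$\rho\operatorname{spr}N<1\quad\text{and}\quad\big[\rho\langle\mathcal P\rangle(I-\rho N)^{-1}E\langle\mathcal T\rangle\big]_{\alpha\beta}<\frac{\eta\gamma}{2q}\quad\forall\alpha,\beta. \tag{10}$$

**Theorem 4.5.** *For a supply of the form (2) and a nominal system with Hurwitz $A_0$ satisfying (4),*
$$\hat\rho_2\le\rho_2^*\le\frac{98400\,q\,n(n+p)}{\eta\,\zeta}\,\hat\rho_2.$$
*Problem 2 has a $10^5qn(n+p)/(\eta\zeta)$-tight relaxation.*

*Proof.* Suppose that (10) holds and $|\Delta|\le\rho E$. Stability follows as before. Expanding (9) in a Neumann series gives $\|\Phi_{\Sigma_0+\Delta}-\Phi_0\|\le\eta\gamma/2$ on the imaginary axis. Dissipativity now follows from (4) and D.2.

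For the second inequality, assume again that all instances of level $1$ are stable and dissipative, and fix $\omega$. The proof of (8) applies with $\mathcal G$ in place of $G$. We claim that, for distinct $i_1,\dots,i_k$,
$$\langle\mathcal P\rangle_{\alpha i_1}N_{i_1i_2}\cdots N_{i_{k-1}i_k}(E\langle\mathcal T\rangle)_{i_k\beta}\le20\gamma\,(2400n/\zeta)^k. \tag{11}$$

Choose signed rows $v_a^T$ of $E$ as in (7), matching the last one to $\mathcal T(i\omega)e_\beta$. Let $\Sigma(\delta)=\Sigma_0+\sum_a\delta_ae_{i_a}v_a^T$, and let $f(\delta,s)$ be the characteristic polynomial of its state matrix. Define $M(s)$ on the indices $0,\dots,k$, with $0$ inactive, by
$$M_{00}=(\Phi_0)_{\alpha\beta},\quad M_{0b}=\mathcal P_{\alpha i_b},\quad M_{a0}=v_a^T\mathcal Te_\beta,\quad M_{ab}=v_a^T\mathcal Ge_{i_b}.$$
As before, $|M[\delta]_{aa}|\le K$ when $a\ge1$ and $\delta_a=0$. By (9), the remaining diagonal entry is $M[\delta]_{00}=(\Phi_{\Sigma(\delta)})_{\alpha\beta}$.

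To bound this entry, let $X(\delta,s)$ be the principal submatrix of $\gamma I+\Phi_{\Sigma(\delta)}(s)$ with indices $\{\alpha,\beta\}$. Its order $j$ is $1$ or $2$. By D.1, all its singular values are at least $\gamma$. By (4) and the maximum principle, $\|X(0,s)\|\le2\gamma$. The product $f\det X$ is a principal minor of
$$\begin{bmatrix}sI-A&-BV\\UC&\gamma I+\frac12\operatorname{Diag}(R,I)+UDV\end{bmatrix},$$
where $A,B,C,D$ are the blocks of $\Sigma(\delta)$. Each $\delta_a$ enters this matrix through a term of rank at most one. Hence Lemma 4.1(ii) applies both to $f$ and to $f\det X$. For $\|\delta\|_\infty\le1/(2K)$ it gives $|\det X|\le3^k(2\gamma)^j$, so
$$\|X\|\le|\det X|/\gamma^{j-1}\le4\cdot3^k\gamma,\qquad|M[\delta]_{00}|\le5\cdot3^k\gamma.$$

Divide row $0$ of $M$ by $5\cdot3^k\gamma$ and the other rows by $2K$. The resulting matrix is admissible. By Proposition 4.2, the cycle $0,1,\dots,k$ of $M(s)$ has weight of modulus at most $5\gamma(144K)^k$. Lemma 4.3, with $k+1$ in place of $k$, bounds this modulus at $i\omega$ by $5e\gamma(432en/\zeta)^k$. Passing to the left side of (11) costs a factor of at most $\sqrt2\cdot2^k$. This proves the claim.

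Erasing cycles and using (8) extends (11) to sequences with repeated indices. Summing over all sequences, we bound each entry in (10) by
$$20\gamma\sum_{k\ge1}x^k,\qquad x=2400\,\rho\,n(n+p)/\zeta.$$
Also $\rho\operatorname{spr}N\le x$, by (8). Thus (10) holds whenever $x<\eta/(41q)$, which gives the stated inequality. □

### 4.4. Computing the bounds

The real and imaginary parts of the entries of $\mathcal G,\mathcal P,\mathcal T$ are rational functions of $\omega$. They have polynomially many sign patterns on the real line, which can be listed by root isolation. For a fixed pattern, all matrices in (10) are rational in $(\rho,\omega)$. Their degrees and coefficient lengths are polynomially bounded, and they can be computed by interpolation. The condition $\rho\operatorname{spr}N<1$ means that the leading principal minors of $I-\rho N$ are positive.

Each test is therefore a formula of polynomial size with one free variable $\rho$ and one quantified variable $\omega$. Quantifier elimination in a fixed number of variables takes polynomial time [2]. It produces $\hat\rho_1$ or $\hat\rho_2$ as a real algebraic number, or shows that the bound is infinite. Rounding down by at most one percent completes the proofs of Theorems 4.4 and 4.5.

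## 5. Limits of tightness

We reduce from the following *sign problem*: given quadruples of indices in $\{1,\dots,r\}$, decide whether some $\varepsilon\in\{\pm1\}^r$ has zero sum on every quadruple. It is NP-complete. Indeed, one-in-three satisfiability without negations [5, Problem LO4] reduces to it by appending one common new index to every clause.

### 5.1. A network encoding the sign problem

Let $\mathbf T_-$ be the closed left half of the unit circle. We use the NP-hardness of bilinear maximization over a polydisc, which is due to Toker and Özbay [14], and prove it in the form that we need.

**Lemma 5.1.** *From an instance of the sign problem one can construct in polynomial time an acyclic single-input single-output network with rational coefficients and $\nu$ scalar blocks, each used once, and a rational $\mu\in[1/(40\nu),1/40]$. The gain $\Lambda(a)$ of the network, as a function of the block gains $a\in\mathbf C^\nu$, has the following properties.*

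(i) *$\Lambda(a)=0$ when all $a_j$ are equal.*

(ii) *If the instance is unsolvable, then $|\Lambda(a)|\le1/2$ for $\|a\|_\infty\le1+\mu$.*

(iii) *If it is solvable, and $a\mapsto\tilde a$ is a continuous map on $\mathbf T_-^\nu$ with $\|\tilde a-a\|_\infty\le\mu$, then $\Lambda(\tilde a)$ takes the value $1$ and also a value with real part greater than $2$.*

*Proof.* Let $h=2r+1$ and $x=(x_0,x_1,\dots,x_r,x_1',\dots,x_r')\in\mathbf C^h$. Let $Yx$ list the forms $3x_0+4x_j-5x_j'$ and the sums of the $x_j$ over the quadruples. Put
$$c=\operatorname{Tr}Y^TY,\quad\Pi=\frac1h\Big(I-\frac{Y^TY}c\Big),\quad d=16ch,\quad\mu=\frac1{40(d+1)}.$$
Then $0\preceq\Pi\preceq I/h$. With $\nu=2hd+3$ and $a=(a_1,a_2,a_3,x^1,y^1,\dots,x^d,y^d)$, define
$$\Lambda(a)=2(a_1-a_2)\,a_3\prod_{l=1}^d(y^l)^T\Pi x^l.$$
To realize a factor $y^T\Pi x$, feed one signal to $h$ blocks, multiply their outputs by $\Pi$, pass the results through $h$ more blocks, and add. The factors are connected in series. Property (i) is clear.

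On the unit polydisc, each of $(a_1-a_2)/2$, $a_3$, and $y^T\Pi x$ has modulus at most one. Therefore, for $\|a\|_\infty\le1$ and $\|\tilde a-a\|_\infty\le\mu$,
$$|\Lambda(\tilde a)-\Lambda(a)|\le4\big((1+\mu)^{2d+2}-1\big)\le1/4. \tag{12}$$

To prove (ii), suppose that a vector $x$ with unimodular entries satisfies $\|Yx\|\le1/2$. We may assume that $x_0=1$. From $|3+4x_j|\in[4.5,5.5]$ we get $|\operatorname{Re}x_j|\le1/4$. Hence $|x_j-i\varepsilon_j|\le1/\sqrt8$ for suitable signs $\varepsilon_j$. The sum of these signs on a quadruple is an even integer of modulus at most $1/2+4/\sqrt8<2$, so the instance is solvable.

In the unsolvable case, therefore, $x^*\Pi x\le1-1/(4ch)$ for every $x$ with unimodular entries. By convexity and the Cauchy–Schwarz inequality, $|y^T\Pi x|$ obeys the same bound on the unit polydisc. There $|\Lambda|\le4e^{-4}<1/4$, and (12) gives (ii).

To prove (iii), let $\varepsilon$ be a solution. Take $x_0=-1$, $x_j=i\varepsilon_j$, and $x_j'=(-3+4i\varepsilon_j)/5$, so that $Yx=0$. Set $x^l=x$, $y^l=\bar x$, and
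$$a_1=-e^{i(\theta-t)},\quad a_2=-e^{i(\theta+t)},\quad a_3=-i,\qquad0\le t\le\frac\pi4,\quad|\theta|\le\frac\pi4.$$
Then $a\in\mathbf T_-^\nu$ and $\Lambda(a)=4e^{i\theta}\sin t$. The image of the boundary of the parameter rectangle winds once around $1$ and stays at distance at least $1/\sqrt2$ from it. By (12), $\Lambda(\tilde a)$ has the same winding number, so it takes the value $1$. At $(t,\theta)=(\pi/4,0)$ its real part is at least $2\sqrt2-1/4>2$. □

### 5.2. The blocks

For $\sigma,\kappa>0$, let
$$\chi_\kappa(s)=s^2+2\sigma s+\kappa,\qquad a^\kappa(s)=1-\frac{4\sigma s}{\chi_\kappa(s)}.$$
This is an all-pass function, so $|a^\kappa(s)|\le1$ for $\operatorname{Re}s\ge0$, however large or small $\kappa$ is. On the other hand, for $\sigma\le1/4$,
$$\kappa\mapsto a^\kappa(i)\ \text{ is a homeomorphism of }[1-2\sigma,1+2\sigma]\text{ onto }\mathbf T_-. \tag{13}$$
We amplify this sensitivity twice, each time by a factor $k$. We imitate the damping $\sigma=\zeta/k$ by a filter whose poles have damping $\zeta$, and we make $\kappa$ a product of $k$ uncertain gains. These two steps produce the exponent $2$.

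**Lemma 5.2.** *Let $\zeta\in(0,1]$ and $\mu\in(0,1)$ be rational and $k\ge4$ an integer. Put $\sigma=\zeta/k$ and $J=\lceil\log_2(16(k+1)/\mu)\rceil$. In time polynomial in $k$ and the lengths of $\zeta,\mu$, one can construct a single-input single-output interval system with $D=1$ and $2kJ+2k+3\le3kJ$ states. Its uncertain parameters $\delta_1,\dots,\delta_k$ occupy distinct entries of the state matrix, and:*

(i) *the nominal state matrix has damping ratio $\zeta$;*

(ii) *for $\|\delta\|_\infty<1$, the state matrix is Hurwitz and the transfer function differs from $a^\kappa$, $\kappa=\prod_j(1+\delta_j)$, by at most $\mu$ on $\operatorname{Re}s\ge0$.*

*Proof.* Define
$$b(s)=\frac{2\zeta s}{s^2+2\zeta s+1},\qquad F(s)=\frac{k-1}k\,b(s)\left(-\frac{k-1}{k+1}\cdot\frac{s^2-2\zeta s+1}{s^2+2\zeta s+1}\right)^{kJ}.$$
Substituting $s^2+1=-2\sigma s$ shows that $F=1$ at both roots of $\chi_1$. Thus $g=(1-F)/\chi_1$ has denominator $(s^2+2\zeta s+1)^{kJ+1}$ and relative degree two. On the imaginary axis,
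$$|F|\le e^{-2J}|b|\le\frac{\mu\,|b|}{16(k+1)},\qquad|b|\le1. \tag{14}$$

Realize $g$ in companion form, with input $u-\xi_k+\bar\xi_k$ and output $v$. Because the relative degree is two, $\dot v$ is a fixed linear function of the state of this filter. Put $\lambda=8\cdot2^k(k+1)/(\sigma\mu)$ and $\bar\xi_0=\xi_0$, and complete the system by
$$\dot\xi_0=\lambda(v-\xi_0),\qquad y=u-4\sigma\dot v,$$
$$\dot\xi_j=\lambda\big((1+\delta_j)\xi_{j-1}-\xi_j\big),\qquad\dot{\bar\xi}_j=\lambda(\bar\xi_{j-1}-\bar\xi_j),\qquad j=1,\dots,k.$$
Each uncertain entry has scale factor $\lambda$. The transfer function from $v$ to $\xi_k-\bar\xi_k$ is $(\kappa-1)\ell(s)$, where $\ell(s)=(\lambda/(s+\lambda))^{k+1}$. The characteristic polynomial is therefore
$$(s^2+2\zeta s+1)^{kJ+1}(s+\lambda)^{2k+1}\big(1+(\kappa-1)\ell g\big).$$
Taking $\kappa=1$ proves (i).

For (ii), note that $0<\kappa<2^k$, and write
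$$1+(\kappa-1)\ell g=\frac{\chi_\kappa}{\chi_1}(1+\psi),\qquad\psi=\Theta(\ell-1)-\Theta\ell F,\qquad\Theta=\frac{\kappa-1}{\chi_\kappa}=1-\frac{\chi_1}{\chi_\kappa}.$$
At $s=i\omega\ne0$ we have
$$|\chi_\kappa|\ge2\sigma|\omega|,\qquad|\ell-1|\le(k+1)|\omega|/\lambda,\qquad|\ell|\le1,\qquad|\chi_1b|\le2\zeta|\omega|.$$
The first expression for $\Theta$ gives $|\Theta(\ell-1)|\le\mu/16$. The second gives $|\Theta b|\le1+k$, so $|\Theta\ell F|\le\mu/16$ by (14). The functions $\psi$ and $F$ are proper and stable. Hence $|\psi|\le\mu/8$ and $|F|\le\mu/16$ on the whole closed right half-plane, and the characteristic polynomial is Hurwitz. The transfer function is
$$1-\frac{4\sigma s}{\chi_\kappa}\cdot\frac{1-F}{1+\psi}.$$
It differs from $a^\kappa$ by at most $2|\psi+F|/(1-|\psi|)\le\mu$. □

### 5.3. The hardness results

**Theorem 5.3.** *Fix $\epsilon>0$. Let $\zeta\in(0,1]$ be a rational constant or, more generally, a rational-valued function of $n$ computable in time polynomial in $n$. Unless P = NP, Problem 1 has no $n^{2-\epsilon}/\zeta$-tight relaxation on matrices with nominal damping ratio $\zeta$. The same holds for Problem 2 with $m=p=1$ and $\eta=1$, both for passivity and for nonexpansiveness.*

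*Proof.* Insert $\nu$ copies of the block of Lemma 5.2, with independent parameters, into the network of Lemma 5.1. We obtain an interval system of order $n\le3\nu kJ$, where $n$ does not depend on $\zeta$. Only its state matrix $A$ is uncertain. This matrix is block triangular, with the state matrices of the blocks on the diagonal. Let $\Lambda_\delta(s)$ be the transfer function. By Lemma 5.1(i), it is strictly proper and $\Lambda_0\equiv0$.

Close the loop by $u=y$. The result is an interval matrix $A+BC$ with characteristic polynomial
$$\det(sI-A)\,(1-\Lambda_\delta(s)).$$
Since $\Lambda_0\equiv0$, the nominal matrix is Hurwitz with damping ratio $\zeta$.

If the sign problem is unsolvable, then $|\Lambda_\delta(s)|\le1/2$ for $\|\delta\|_\infty<1$ and $\operatorname{Re}s\ge0$. Hence $\rho_1^*\ge1$.

Suppose that it is solvable. Given $a\in\mathbf T_-^\nu$, choose $\kappa$ in each block according to (13), and set all parameters of that block to $\kappa^{1/k}-1$. These parameters depend continuously on $a$ and have modulus at most $4\sigma/k=4\zeta/k^2$. By Lemmas 5.2(ii) and 5.1(iii), one such choice gives $\Lambda_\delta(i)=1$. Hence $\rho_1^*\le4\zeta/k^2$.

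Take $k$ so large that $k^\epsilon>36\nu^2J^2$. For fixed $\epsilon$, a value polynomial in $\nu$ suffices. Then $n^{2-\epsilon}<k^2/4$, and an $n^{2-\epsilon}/\zeta$-tight relaxation would decide the sign problem.

For Problem 2, leave the loop open. Use the transfer function $\Lambda_\delta$ for nonexpansiveness and $1-\Lambda_\delta$ for passivity. Then $\Phi_0$ is $\frac12I$ and $1$, respectively, so (4) holds with $\eta=1$. In the unsolvable case D.2 gives $\rho_2^*\ge1$. In the solvable case some instance of level $4\zeta/k^2$ has $\operatorname{Re}\Lambda_\delta(i)>2$, and by D.1 it is not dissipative. □

This construction keeps many nonzero entries exact. The next result shows that hardness at small damping does not rely on exact nonzero entries. It also shows that some dependence on $\eta$ in Theorem 4.5 is necessary.

**Proposition 5.4.** *Let $\mathcal L$ denote the input length, and fix $\epsilon>0$. Unless P = NP, there is no $2^{\mathcal L^{1-\epsilon}}$-tight relaxation of*

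(i) *Problem 1 with relative tolerances $E=|A_0|$ and unrestricted $\zeta$, or of*

(ii) *Problem 2 with $\zeta=1$ and unrestricted $\eta$.*

*Proof.* In the network of Lemma 5.1, let block $j$ have input $u_j$ and output $u_j-2v_j$. By Lemma 5.1(i), the network output is a linear function of $v$ alone. Closing the loop gives $u=Wv$, with a rational matrix $W$ computable in polynomial time. This matrix is strictly triangular plus a rank-one feedback term. The matrix determinant lemma gives
$$\det(I-\operatorname{Diag}(t)W)=1-\Lambda(\mathbf 1-2t).$$
Put $w=\nu+\sum_{i,j}|W_{ij}|$ and $\beta=w^{-\nu}/2$. If $|1-2t_j|\le1$ for all $j$, then $\|I-\operatorname{Diag}(t)W\|\le w$. If in addition the sign problem is unsolvable, or all $t_j$ are equal, the determinant has modulus at least $1/2$. In these cases
$$\|(I-\operatorname{Diag}(t)W)x\|\ge\beta\|x\|\qquad\forall x. \tag{15}$$
Let $\sigma=2^{-l}\le\mu/2$.

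(i) Take
$$A_0=\begin{bmatrix}0&I\\-I&2\sigma(W-I)\end{bmatrix}.$$
An instance of relative level $\rho<1$ has characteristic polynomial
$$\prod_j\chi_{\kappa_j}(s)\cdot\det(I-\operatorname{Diag}(t)W'),\qquad1-2t_j=a^{\kappa_j}(s),$$
where $\kappa_j>0$ and $\|W'-W\|\le\rho w$. The nominal matrix is Hurwitz, since its $t_j$ are equal. In the unsolvable case, (15) gives $\rho_1^*\ge\beta/w$. In the solvable case, perturb only the block $-I$. Then (13) and Lemma 5.1(iii) give $\rho_1^*\le2\sigma$.

(ii) Take the decoupled systems
$$\dot\xi_j=y_j,\qquad\dot y_j=-\kappa_j\xi_j-2y_j+2u_j,\qquad|\kappa_j-1|\le\rho.$$
All nominal eigenvalues equal $-1$. Use the supply
$$\|u-y+\sigma(I-W)u\|^2-\tfrac14\beta^2\sigma^2\|u\|^2+2(y^Tu-\|y\|^2),$$
which has the form (2) with $S=I$. On the imaginary axis, $H_j=2s/(s^2+2s+\kappa_j)$ satisfies $\operatorname{Re}H_j=|H_j|^2$. Consequently
$$\mathfrak S(Hu,u)=\big\|(I-H+\sigma I)(I-\operatorname{Diag}(t)W)u\big\|^2-\tfrac14\beta^2\sigma^2\|u\|^2,\qquad t_j=\frac\sigma{1-H_j+\sigma}.$$
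Since $\operatorname{Re}(1-H_j)\ge0$, we have $|1-2t_j|\le1$ and $|1-H_j+\sigma|\ge\sigma$. Whenever (15) applies, the form is at least $\frac34\beta^2\sigma^2\|u\|^2$. As $\|H\|\le1$, this implies $\Phi+\Phi^*\succeq\frac14\beta^2\sigma^2I$. For the nominal system this provides rational $\gamma,\eta$ satisfying (4). In the unsolvable case it also gives $\rho_2^*\ge1$.

Now let the sign problem be solvable, and put $s=i$ and $\kappa_j=1+2\sigma x_j$ with $|x_j|\le1$. Then $1/t_j=1+x_j/(\sigma x_j+i)$, whereas $2/(1-a^{\kappa_j}(i))=1+x_j/i$. These numbers differ by at most $\sigma$ and have modulus at least one. So $|1-2t_j-a^{\kappa_j}(i)|\le2\sigma\le\mu$. By Lemma 5.1(iii), some instance makes $I-\operatorname{Diag}(t)W$ singular and thus violates D.1. Hence $\rho_2^*\le2\sigma$.

In both cases the two outcomes are separated by a factor of at least $2^{l-\mathrm{poly}(\nu)}$, while $\mathcal L\le l\cdot\mathrm{poly}(\nu)$. It remains to take $l$ to be a sufficiently large power of $\nu$. □

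## 6. Illustrating examples

### 6.1. Individual versus common certificates

For $\epsilon>0$, consider
$$A=\begin{bmatrix}-\epsilon&0&\epsilon\delta_1\\0&0&1\\\delta_2&-1&-2\end{bmatrix},\qquad|\delta_1|,|\delta_2|\le\rho.$$
Here $\zeta=1$, $G_{11}=1/(s+\epsilon)$, and $G_{33}=s/(s+1)^2$. Therefore
$$(\operatorname{spr}N)^2=\epsilon\langle G_{11}\rangle\langle G_{33}\rangle\le2\epsilon,\qquad\rho_1^*\ge\hat\rho_1\ge(2\epsilon)^{-1/2}.$$

Suppose that $Z\succ0$ satisfies $A^TZ+ZA\prec0$ for all instances of level $\rho$. The family is invariant under $z_1\mapsto-z_1$, so after averaging we may assume that $Z_{12}=Z_{13}=0$. Substitute $z=(1,\sin t,\cos t)^T$ into $z^TZAz<0$, maximize over $\delta$, and average over a period. This gives
$$(2\rho/\pi-1)(\epsilon Z_{11}+Z_{33})<0.$$
Common quadratic certificates thus exist only for $\rho<\pi/2$, while $\hat\rho_1\to\infty$ as $\epsilon\to0$. No guarantee in terms of $n$ and $\zeta$ for (1.A) can be obtained by using the level of (1.B).

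### 6.2. Real versus complex perturbations

Take one block from Lemma 5.2 with $\mu=1/2$. It has $n=O(k\log k)$ states and $\rho_1^*\ge1$. It acquires the eigenvalue $i$ for the complex value
$$\kappa=1-\frac1{\ell(i)g(i)},\qquad|\kappa-1|=\frac{2\sigma}{|\ell(i)(1-F(i))|}\le3\sigma.$$
This value is reached by complex parameters $\delta_j=\kappa^{1/k}-1=O(\zeta/k^2)$. The ratio of the real margin to the complex margin is therefore at least of order $n^2/(\zeta\log^2n)$.

Since $\hat\rho_1$ is also a lower bound on the complex margin, (6) shows that this ratio never exceeds $392n^2/\zeta$. Thus the worst-case ratio, and the factor in (6), are determined up to $O(\log^2n)$ without any complexity assumption.

## 7. Conclusions

Stability of all instances of an interval matrix under constant real perturbations has a relaxation with guaranteed tightness $O(n^2/\zeta)$. Unless P = NP, this guarantee cannot be improved by a factor $n^\epsilon$ at any fixed rational damping ratio. In particular, the absolute constant obtained in [1] for common certificates has no counterpart for individual ones, even when the nominal spectrum is real.

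For single-input single-output passivity and nonexpansiveness, the same order $n^{2\pm o(1)}/\zeta$ holds when the strictness parameter $\eta$ is bounded away from zero. For general supplies of the form (2), some dependence on $\eta$ is unavoidable. We have not determined the best dependence on $\eta$ or on the numbers of inputs and outputs, and we have not optimized the numerical constants.
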